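# Postponing many step lengths: the sharp constant for deterministic black-box interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the rounds of Newton solves needed to reduce the duality gap of a linear program, with $n$ variables and $m$ equations, by a factor $\varepsilon\le 1/2$ from a central starting point. A round solves one Newton matrix against $k$ right-hand sides chosen simultaneously. We give a deterministic path-following method that postpones a primal and a dual step length for each right-hand side. For $k$ between an absolute constant and $n^{4/5}$, it needs at most $(1+O(k^{-1/8}))\sqrt{n/8}\,\ln(1/\varepsilon)$ rounds. Conversely, every deterministic method that accesses the real constraint matrix only through such rounds needs $(1-o(1))\sqrt{n/8}\,\ln(1/\varepsilon)$ of them in the worst case. This holds when $k$ and $\ln(1/\varepsilon)$ are at most $n^{1/100}$ and $\min(m,n-m)\ge n^{0.53}$. In this model the leading constant is thus determined exactly as $k\to\infty$.

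## 1. Introduction

Path-following methods for linear programming reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt n\ln(1/\varepsilon))$ iterations. The bound goes back to Renegar [12], and a primal-dual version is in Monteiro and Adler [8].

Villas-Bôas and Perin [17] proposed to solve the Newton system for several right-hand sides first, and to select the penalty parameter and the step length afterwards. Their Theorem 7 gives about $5\sqrt n\ln(1/\varepsilon)$ predictor-corrector iterations in a Euclidean neighborhood, and their Theorem 9 states a bound of order $n\ln(1/\varepsilon)$ in a wide neighborhood. Both analyses use one fixed choice of the parameters, so neither measures what postponing can gain.

To measure it, we call a *round* the solution of one Newton matrix against $k$ right-hand sides, all specified before any solution is seen. A first degree step of [17] takes one round, and a second degree step takes two. We show that the optimal worst-case number of rounds is

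$$(1+o(1))\sqrt{n/8}\;\ln(1/\varepsilon).\tag{1}$$

This concerns deterministic methods that start on the central path and access the constraint matrix only through rounds. It holds as $k\to\infty$, provided that $\varepsilon\le1/2$, that $k,\ln(1/\varepsilon)\le n^{1/100}$, and that $\min(m,n-m)\ge n^{0.53}$. The upper bound needs neither the restriction on $m$ nor the bound on $\ln(1/\varepsilon)$. The lower bound also holds for every fixed $k$.

The gain over earlier upper bounds is therefore in the constant, and in this model nothing more can be gained. For comparison, the full Newton step method of Roos, Terlaky and Vial [13] has the bound $\sqrt{2n}\ln(1/\varepsilon)$, which is four times (1). Ai and Zhang [1] obtained the order $\sqrt n\ln(1/\varepsilon)$ in a wide neighborhood. Salahi and Terlaky [14] studied postponing in Mehrotra-type methods.

The closest earlier lower bounds concern particular methods. Todd and Ye [16] proved a bound of order $n^{1/3}$ for a class of long-step algorithms. Redundant Klee–Minty cubes give nearly square-root bounds for methods that follow the central path; see Deza, Terlaky and Zinchenko [2]. With these cubes Mut and Terlaky [9] obtained $n^{1/2-\delta}$, for any $\delta>0$, for a variant of the Mizuno–Todd–Ye algorithm. Our lower bound assumes no neighborhood, step rule or barrier.

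Some important algorithms lie outside the model. Lee and Sidford [6] replace $n$ by the rank, up to logarithmic factors, by computing or randomly estimating leverage scores. Jiang, Kyng and Zöcklein [5] need only $O(\ln(n/\varepsilon))$ matrix inversions, but their method is randomized and reads the entries of a projection matrix.

We borrow several ideas. Optimization over a subspace of directions was used by Jarre and Wechs [4] and by Mehrotra and Li [7]. Special treatment of outlying complementarity products underlies Gondzio's correctors [3]. The lower bound is a resisting oracle in the sense of Nemirovski and Yudin [10], controlled by an exponential potential as in Spencer's balancing games [15].

Section 2 defines rounds and the parameterization, and section 3 the neighborhood. The algorithm is stated in section 4 and analyzed in section 5. Section 6 proves the lower bound.

## 2. Parameterization by many step lengths

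Let $A$ be a real $m\times n$ matrix of rank $m$, and consider

$$(P)\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty: A^Ty+z=c,\ z\ge 0\}.$$

Products, quotients and roots of vectors are componentwise. We write $e$ for the vector of ones and $e_j$ for the unit vectors. Norms are Euclidean or spectral.

In a **round**, a method chooses a symmetric positive definite matrix $H$ and at most $k$ vectors $r^l$. It then receives the solutions of

$$A\Delta x^l=0,\qquad A^T\Delta y^l+\Delta z^l=0,\qquad H\Delta x^l+\Delta z^l=r^l.\tag{2}$$

The usual primal-dual system has $H=\operatorname{diag}(z/x)$. Residuals $Ad$ and $d'$ in the first two equations, with $d$ and $d'$ known, can be removed by a shift of variables. A **black-box method** knows $b$, $c$ and a starting point, and learns about $A$ only through rounds. Its other computations are unrestricted.

After a round at a feasible point, every point

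$$x^+=x+\sum_l\alpha_l\Delta x^l,\qquad (y^+,z^+)=(y,z)+\sum_l\alpha'_l(\Delta y^l,\Delta z^l)\tag{3}$$

satisfies the equality constraints. We postpone the choice of all the $\alpha_l$ and $\alpha_l'$.

Each $\Delta x^l$ is orthogonal to each $\Delta z^{l'}$. The following consequence of orthogonality will produce the constant $\sqrt8$.

**Lemma 1.** *Let $\mathcal U\perp\mathcal V$ and $\mathcal W\subset\mathcal U+\mathcal V$ be subspaces, and let $\xi\perp\mathcal V$ and $\zeta\perp\mathcal U$. Write $\xi=\xi_1+\xi_2$ and $\zeta=\zeta_1+\zeta_2$ along $\mathcal W\oplus\mathcal W^\perp$. Then*

$$\xi^T\zeta\le\|\xi_2\|\|\zeta_2\|,\qquad 2\xi_1^T\zeta_1+\xi_2^T\zeta_2\le\|\xi_2\|\|\zeta_2\|.$$

**Proof.** The projections of $\xi$ and $\zeta$ onto $\mathcal U+\mathcal V$ lie in $\mathcal U$ and $\mathcal V$ respectively, so they are orthogonal. If $\Pi$ projects onto $(\mathcal U+\mathcal V)\cap\mathcal W^\perp$, this says that $\xi_1^T\zeta_1=-\xi_2^T\Pi\zeta_2$. The two left-hand sides are therefore $\xi_2^T(I-\Pi)\zeta_2$ and $\xi_2^T(I-2\Pi)\zeta_2$. Both matrices have norm at most one. ∎

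## 3. A neighborhood of the central path

Let $\psi(t)=t-1-\ln t$. We measure proximity by the logarithmic barrier measure

$$\delta_F(xz,\mu)=\sum_i\psi(x_iz_i/\mu),$$

and keep $\delta_F\le D$ for a large number $D$. This neighborhood contains the set $\|xz/\mu-e\|\le3/4$ used in [17], and its points satisfy $xz\ge\exp(-1-D)\mu e$.

The identity $\psi(1+s)=s^2\int_0^1u\,(1+su)^{-1}du$ shows that $\psi(1+s)/s^2$ decreases in $s$. Hence, for scalars $s>-1$ and vectors $t>0$,

$$\psi(1+s)\ge\frac{s^2}{2(1+|s|)},\qquad \psi(1+s)\ge\frac{s^2}2\ \text{ if }s\le0,\qquad \sum_i\psi(t_i)\ge\psi(1+\|t-e\|).\tag{4}$$

## 4. Algorithm

Fix a sufficiently large absolute constant $c_0$, and then a sufficiently large absolute constant $k_0$. For $k_0\le k\le n^{4/5}$ put

$$\eta=(9/k)^{1/8},\qquad D=\eta^{-6},\qquad\tau=(1-c_0\eta)\sqrt{8/n}.$$

Thus $\eta$ is small and $n\ge\eta^{-10}$.

**Step 0.** Take a feasible interior point $(x,y,z)$ and $\mu=\mu_0$ with $\delta_F(xz,\mu_0)\le D$.

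**Step 1.** Stop if $x^Tz\le\varepsilon n\mu_0$.

**Step 2.** Put $\hat\mu=(1-\tau)\mu$, $v=\sqrt{xz/\hat\mu}$ and $C=\{j:|v_j-1|>\eta\}$. Let $r$ equal $v-v^{-1}$ outside $C$ and zero on $C$. In one round, solve (2) with $H=\operatorname{diag}(z/x)$ and right-hand sides $\hat\mu vw/x$, for $w=r$ and for $w=e_j$, $j\in C$.

**Step 3.** Choose the step lengths in (3) and a value $0<\mu^+\le\hat\mu$ such that $x^+,z^+>0$ and $\delta_F(x^+z^+,\mu^+)\le D$.

**Step 4.** Replace $(x,y,z,\mu)$ by $(x^+,y^+,z^+,\mu^+)$ and return to step 1.

As in [17], step 3 may be used to make $\mu^+$ as small as the neighborhood permits. We must show that $\mu^+=\hat\mu$ is always possible and that $|C|<k$.

## 5. Convergence results

Consider one iteration, and write $\Phi=\sum_i\psi(v_i^2)$ and $\rho=\|r\|$. By (4), $\rho^2\le5\Phi$. The constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

**Lemma 2.** *We have $\Phi\le2D$, $|C|<k$, and*

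$$\Phi\le D+(1+\eta)\tau\sqrt n\,\rho+24\eta\sqrt D.$$

**Proof.** The current point satisfies

$$D\ge\sum_i\psi((1-\tau)v_i^2)\ge\Phi-\tau\sum_i(v_i^2-1).$$

The indices outside $C$ contribute $\sum v_ir_i\le(1+\eta)\sqrt n\rho$ to the last sum. On $C$ we have $|v_j^2-1|>\eta$, so (4) gives $|v_j^2-1|\le4\psi(v_j^2)/\eta$. Since $\tau\le3\eta^5$,

$$\Phi\le D+(1+\eta)\tau\sqrt n\,\rho+12\eta^4\Phi.$$

Together with $\rho^2\le5\Phi$, this implies $\Phi\le2D$ for small $\eta$. The stated inequality follows because $\eta^4D=\eta\sqrt D$. Each index of $C$ contributes at least $\eta^2/4$ to $\Phi$, so $|C|\le8\eta^{-8}<k$. ∎

**Lemma 3.** *Let $\Phi-\Gamma$ be the minimum of $\delta_F(x^+z^+,\hat\mu)$ over the points (3) with $x^+,z^+>0$. If $D\le\Phi\le2D$, then*

$$\Gamma\ge(1-O(\eta))\sqrt8\,\max(\rho,\sqrt D/2).$$

**Proof.** Since $\rho^2\le10D$, we may assume that $\Gamma\le9\sqrt D$.

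Let $\mathcal U$ be spanned by the scaled directions $v\Delta x^l/x$, and $\mathcal V$ by the $v\Delta z^l/z$. These subspaces are orthogonal. The two scaled directions computed for $w$ add up to $w$. Hence $\mathcal U+\mathcal V$ contains $\mathcal W=\operatorname{span}\{r,\ e_j\ (j\in C)\}$.

For $p\in\mathcal U$ and $q\in\mathcal V$, orthogonality gives

$$\sum_i\psi\big((v_i+p_i)(v_i+q_i)\big)=\Phi+f(p)+f(q),\qquad f(p)=v^Tp-\sum_i\ln(1+p_i/v_i).\tag{5}$$

The function $f$ has compact level sets. Let $p$ and $q$ be its minimizers on $\mathcal U$ and $\mathcal V$, and put $t=v/(v+p)$ and $t'=v/(v+q)$. The optimality conditions are

$$\zeta:=t/v-v\perp\mathcal U,\qquad\xi:=t'/v-v\perp\mathcal V.$$

Substituting $p^T\zeta=q^T\xi=0$ in (5), we get

$$\Gamma=\sum_i\psi(t_i)+\sum_i\psi(t_i').$$

Define $a=(t-e)/v$ and $a'=(t'-e)/v$ outside $C$, and let both vanish on $C$. Outside $C$ we have $\zeta=a-r$ and $\xi=a'-r$. So $\zeta_2$ and $\xi_2$ in Lemma 1 are the projections of $a$ and $a'$ onto $\mathcal W^\perp$.

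By (4), each of $\|t-e\|$ and $\|t'-e\|$ is at most $1+4\Gamma$, and their sum is at most $\Gamma+2\ln(2+4\Gamma)$. The inequality of the means gives

$$\|\xi_2\|\|\zeta_2\|\le\|a\|\|a'\|\le\Gamma^2/4+O(\eta D).\tag{6}$$

*Case $\rho\le\sqrt D/2$.* With $u=(v+p)(v+q)$, we have

$$\xi^T\zeta=(\xi-p)^T(\zeta-q)=\sum_i(u_i^{-1}-2+u_i)\ge\sum_i\psi(u_i)\ge D-\Gamma.$$

The first inequality of Lemma 1 and (6) give $\Gamma^2\ge(4-O(\eta))D$, which suffices.

*Case $\rho>\sqrt D/2$.* Put $\hat r=r/\rho$. The entries of $a$ with $|t_i-1|\le1$ have sum of squares $O(\Gamma)$. The other entries have sum of absolute values $O(\Gamma)$. Since $|\hat r_i|\le3\eta/\rho$, we obtain $a^T\hat r=O(D^{1/4})$. Also, $\|a\|=O(\sqrt D)$, and by (4) the negative part of $a$ has norm $O(D^{1/4})$. The same bounds hold for $a'$. Therefore

$$\xi_2^T\zeta_2=a^Ta'-(a^T\hat r)(a'^T\hat r)\ge-O(D^{3/4}).$$

For $j\in C$, the product $\xi_j\zeta_j=(t_j-v_j^2)(t_j'-v_j^2)/v_j^2$ is negative only if $v_j^2$ lies between $t_j$ and $t_j'$. In that event $s=\max(|t_j-1|,|t_j'-1|)$ exceeds $\eta$, and (4) gives

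$$-\xi_j\zeta_j\le\max(t_j,t_j')\le1+s\le8\eta^{-2}\big(\psi(t_j)+\psi(t'_j)\big).$$

Using $D^{3/4}\le\eta D=\eta^{-2}\sqrt D$, we conclude that

$$\xi_1^T\zeta_1=(\rho-a^T\hat r)(\rho-a'^T\hat r)+\sum_{j\in C}\xi_j\zeta_j\ge\rho^2-O(\eta D).$$

The second inequality of Lemma 1 and (6) now give $2\rho^2\le\Gamma^2/4+O(\eta D)$. Since $D<4\rho^2$, the claim follows. ∎

**Theorem 4.** *Let $k_0\le k\le n^{4/5}$ and $0<\varepsilon\le1/2$. From any starting point allowed in step 0, the algorithm is well defined. Each iteration uses one round with at most $k$ right-hand sides, and the number of iterations is at most*

$$\big(1+O(k^{-1/8})\big)\sqrt{n/8}\;\ln(1/\varepsilon).$$

**Proof.** If $\Phi\le D$, zero step lengths and $\mu^+=\hat\mu$ are admissible. Otherwise Lemma 2 gives

$$\Phi-D\le(1-c_0\eta+O(\eta))\sqrt8\,\max(\rho,\sqrt D/2).$$

For large $c_0$, Lemma 3 then gives $\Phi-\Gamma\le D-1$. So step 3 can always be carried out.

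By Jensen's inequality, every iterate satisfies $\psi(x^Tz/(n\mu))\le D/n\le\eta^4$. Thus $x^Tz\le(1+O(\eta^2))n\mu$. Each iteration multiplies $\mu$ by at most $1-\tau$, so there are at most $1+(\ln(1/\varepsilon)+O(\eta^2))/\tau$ iterations. ∎

The proof only requires minimizing $f(p)$ and $f(q)$ to within $1/2$ each. These are self-concordant functions of at most $k$ variables, and their initial excess is at most $2D$. Hence $O(D)$ damped Newton steps suffice [11], each costing $O(nk^2)$ operations and making no use of $A$. For fixed $k$, step 3 takes $O(n)$ operations.

## 6. A matching lower bound

We use problems with $c=e$ and $b=Ae$. The point $(x,y,z)=(e,0,e)$ is central and has gap $n$. An adversary will answer the rounds while keeping two problems, with different optimal values, consistent with all answers.

Throughout this section $n$ is large and $\nu=n^{1/100}$. We assume $1\le k\le\nu$ and $\ln2\le\ln(1/\varepsilon)\le\nu$, and put

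$$h=k+1,\qquad g=\varepsilon(n+1),\qquad\kappa=\nu^{-3},\qquad\lambda=\nu^3\ln n.$$

All estimates are uniform, and $\tilde O$ hides a fixed power of $\ln n$.

Number the variables $0,\dots,n-1$. Define

$$x^\circ=\Big(\frac{n+g}2-\sqrt g\Big)e_1+\sqrt g\,e_0,\qquad z^\circ=\Big(\frac{n+g}2-\sqrt g\Big)e_2+\sqrt g\,e_0.$$

Then $e-x^\circ$ is orthogonal to $e-z^\circ$.

A **state** of the adversary consists of the following data.

- A partition of the indices into $\{0\}$, $F$, $\mathcal P\ni1$ and $\mathcal D\ni2$. We write $N=|F|$ and $\mathcal I=F\cup\{0\}$.
- Orthogonal subspaces $\mathcal U\ni e-x^\circ$ and $\mathcal V\ni e-z^\circ$, both of dimension $|\mathcal P|=|\mathcal D|$. They will lie in the kernel and the row space of $A$, respectively.
- For each $i\in\mathcal I$, a vector $a_i\perp\mathcal V$ that equals $e_i$ outside $\mathcal P$, and a vector $a_i'\perp\mathcal U$ that equals $e_i$ outside $\mathcal D$.
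- Vectors $\tilde x\in e+\mathcal V^\perp$ and $\tilde z\in e+\mathcal U^\perp$, both equal to a number $\omega\ge0$ on $F$. The first vanishes on $\mathcal D\cup\{0\}$ and the second on $\mathcal P\cup\{0\}$.

Since $a_i^Ta_j'=\delta_{ij}$, counting dimensions gives $\mathcal V^\perp=\mathcal U\oplus\operatorname{span}\{a_i\}$ and $\mathcal U^\perp=\mathcal V\oplus\operatorname{span}\{a_i'\}$. For $p\in\mathcal V^\perp$ and $q\in\mathcal U^\perp$, define *reduced coordinates* in $\mathbb R^{\mathcal I}$ by $\bar p_i=p^Ta_i'$ and $\bar q_i=q^Ta_i$. Then $p^Tq=\bar p^T\bar q$.

Both $\tilde x-e$ and $\tilde z-e$ have the reduced coordinates

$$\xi=\omega\mathbf 1_F-\sqrt g\,e_0,\qquad\text{and we put }R=\|\xi\|=\sqrt{N\omega^2+g}.$$

The relations $\tilde x-e\perp e-z^\circ$ and $\tilde z-e\perp e-x^\circ$ give, in every state,

$$e^T\tilde x=e^T\tilde z=(n-g)/2.\tag{7}$$

The adversary's task is to keep $\tilde x$ and $\tilde z$ nonnegative.

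**Lemma 5.** *For each symmetric positive definite $H$ there is a symmetric positive definite $\bar H$ with the following property. For each $r$ there is $\bar r$ such that every solution of $\bar H\bar p+\bar q=\bar r$ consists of the reduced coordinates of some $p\in\mathcal V^\perp$, $q\in\mathcal U^\perp$ with $Hp+q=r$.*

**Proof.** The kernel of $(p,q)\mapsto Hp+q$ on $\mathcal V^\perp\times\mathcal U^\perp$ has dimension at least $|\mathcal I|$. Any two of its elements satisfy $\bar p^T\bar q'=-p^THp'$. So $\bar p$ determines the element, the dimension is exactly $|\mathcal I|$, and $\bar q=-\bar H\bar p$ for a symmetric positive definite $\bar H$. By dimension the map is onto $\mathbb R^n$. Define $\bar r=\bar H\bar p+\bar q$ from any one solution of $Hp+q=r$. ∎

To answer a round, the adversary moves indices $J=(j_0,\dots,j_h)$ from $F$ to $\mathcal P$, and indices $J'=(j_0',\dots,j_h')$ from $F$ to $\mathcal D$. We call these $2h+2$ distinct indices the *pivots*. A superscript $+$ refers to the new state.

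**Lemma 6.** *Suppose that $N\ge n/2$ and $\omega\ge2R/N$. Let $K$ be symmetric on $\mathbb R^{\mathcal I}$ with $0\prec K\prec I$. Let $W$ have orthonormal columns $w_1=\xi/R,w_2,\dots,w_h$, and let $\Pi$ project onto the range of $[W,KW]$. Suppose that*

$$K_{jj}\ge\tfrac12\ \text{ on }J,\qquad K_{jj}\le\tfrac12\ \text{ on }J',\qquad\|\Pi e_j\|,\ |K_{ij}|\le\nu^{-39}\ \text{ for all pivots }i\ne j.\tag{8}$$

*Then there is a new state, with $\mathcal U^+\supset\mathcal U$ and $\mathcal V^+\supset\mathcal V$, that has the following properties.*

*(a) Every $w$ in the range of $W$ equals $K\bar p+(I-K)\bar q$ for some $p\in\mathcal U^+$ and $q\in\mathcal V^+$. Here the reduced coordinates are those of the old state.*

*(b) There is $\gamma=(\gamma_0,\dots,\gamma_h)\ge0$, with sum $M\le(\sqrt2+O(\nu^{-2}))R$, such that $\omega^+=\omega-M/N$ and*

$$\tilde x^+=\tilde x+\sum_{i\in F}d_ia_i,\qquad d=\sum_l\gamma_le_{j_l}-\frac MN\mathbf 1_F+d^0.$$

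*The vector $d^0$ is supported on the pivots and has norm $O(\nu^{-38}R)$. Moreover $\tilde x^+\ge\kappa R$ on $J$.*

*(c) We have $a_i^+=a_i+\sum_{l=0}^hB_{il}a_{j_l}$, where $\|B\|=O(1)$ and*

$$B=\frac{\xi\gamma^T}{R^2}+\Big[\,0,\ \ 2\sum_{l\ge2}w_lT_l+2KS_0\Big]+O(\nu^{-38}).$$

*Here $T_l$ is row $l$ of an $h\times h$ matrix $T$ with $\|T\|\le1$. The matrix $S_0$ has norm at most $2$ and vanishes outside the pivot rows.*

*Statements (b) and (c) also hold for $\tilde z$ and $a_i'$, with $J'$ in place of $J$, with $K-I$ in place of $K$, and with the same $\gamma$, $T$ and $S_0$. These three objects do not depend on the signs of $w_2,\dots,w_h$.*

**Proof.** Let $E$ be the $(h+1)\times h$ matrix whose top row has all entries $1/(2\nu)$ and whose remaining block is $-I/2$. Give $S_0$ the rows $\operatorname{diag}(K_{jj})^{-1}E$ on $J$, the rows $-\operatorname{diag}(1-K_{jj})^{-1}E$ on $J'$, and zero rows elsewhere. Its columns have squared norm at most $2+2\nu^{-2}$, and its singular values lie in $[1/2,2]$.

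By (8), $S=(I-\Pi)S_0$ equals $S_0+O(\nu^{-38})$, so it has full column rank. Choose $T$ lower triangular, with positive diagonal, such that

$$T^TT=S^TK(I-K)S.$$

Since $K(I-K)\preceq I/4$, we have $\|T\|\le1$ and $2T_{11}\le\sqrt{2+2\nu^{-2}}$. Define

$$Q=WT+KS,\qquad P=WT-(I-K)S.$$

From $W^TS=W^TKS=0$ we get

$$Q^TP=0,\qquad KP+(I-K)Q=WT,\qquad Q^T\xi=P^T\xi=RT_{11}e_1.\tag{9}$$

Both matrices have norm $O(1)$. By (8), the row blocks $Q_J$ and $P_{J'}$ both equal $E+O(\nu^{-38})$. In particular, rows $j_1,\dots,j_h$ of $Q$ form an invertible matrix whose inverse has norm $O(1)$.

*The subspaces.* Take $u\ne0$ supported on $J$ with $Q^Tu=0$, and $u'\ne0$ supported on $J'$ with $P^Tu'=0$. The ranges of $[P,u]$ and $[Q,u']$ are orthogonal. Each has dimension $h+1$, because $P_{J'}$ and $Q_J$ are injective. Let $\mathcal U^+\subset\mathcal V^\perp$ and $\mathcal V^+\subset\mathcal U^\perp$ consist of all vectors whose reduced coordinates lie in these respective ranges. Then (9) gives (a).

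A vector of $\mathcal V^\perp$ is orthogonal to $\mathcal V^+$ if its reduced coordinates vanish on $J'$ and are annihilated by $Q^T$. We now arrange this for $\tilde x^+-e$ and for the $a_i^+$.

*The vector $\tilde x^+$.* Put $\gamma^0=2\kappa R(\nu,1,\dots,1)$, and obtain $\gamma$ by adding $2RT_{11}$ to the entry of index $1$. Then $E^T\gamma^0=0$ and $E^T\gamma=-RT_{11}e_1$. The bound on $M$ holds, and so $\omega^+\ge0$.

Start with $d^0=-\omega^+\mathbf 1_{J'}$, which makes $\xi+d$ vanish on $J'$. By (9) and $\omega\le R/\sqrt N$, we have $Q^T(\xi+d)=O(\nu^{-38}R)$. A correction of this size to $d^0$ on $j_1,\dots,j_h$ makes it zero. On $J$, the entries of $\tilde x^+$ are then at least $2\kappa R-O(\nu^{-38}R)\ge\kappa R$.

*The vectors $a_i^+$.* The matrix $B^0=[0,2Q]+\xi(\gamma^0)^T/R^2$ satisfies $Q+B^0E=0$. Hence $Q+B^0Q_J=O(\nu^{-38})$. A correction of this size in columns $1,\dots,h$ gives a matrix $B$ with $Q+BQ_J=0$, which is the required orthogonality. The first row of $T$ is $T_{11}e_1^T$, so $B$ has the form in (c).

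The dual construction is the same, with $P$ and $J'$ in place of $Q$ and $J$. Finally, changing the sign of a column of $W$ does not change $\Pi$, and hence does not change $S$, $T$ or $\gamma$. ∎

The update in (b) also changes the old entries $\tilde x_s$, $s\in\mathcal P$. We will choose the pivots so that these changes nearly cancel over time.

**Lemma 7.** *Let $f,f'$ be functions on $F$ with mean zero and mean square at most $\sigma^2$, and let $0<\delta\le1$. There is $F_0\subset F$ with $|F_0|\ge\delta^4N/20$ such that $f(j)+f'(j')\le3\delta\sigma$ for all $j,j'\in F_0$.*

**Proof.** Assume $\sigma>0$. By the one-sided Chebyshev inequality, $f+f'\le2\delta\sigma$ on a fraction at least $\delta^2/2$ of $F$. We have $|f|>2\sigma/\delta$ on a fraction at most $\delta^2/4$. So at least $\delta^2N/4$ indices satisfy both $f+f'\le2\delta\sigma$ and $|f|\le2\sigma/\delta$. Group them by the value of $f$ into at most $5/\delta^2$ intervals of length $\delta\sigma$, and take the largest group. ∎

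Each $s\in\mathcal P$ has a fixed scale $R_s$. It is the value of $R$ at the start of the round in which $s$ was a pivot, except that $R_1=n$. Define $\varphi_s\in\mathbb R^{\mathcal I}$ by $\varphi_s(0)=0$ and $\varphi_s(i)=(R/R_s)(a_i)_s$ for $i\in F$. Put

$$G_s=\|\varphi_s\|^2,\qquad Y_s=\kappa-\tilde x_s/R_s,\qquad\Psi_s=\exp(G_s)+\exp(\lambda Y_s).$$

For $s\in\mathcal D$ use $a_i'$ and $\tilde z$ instead, with $R_2=n$. The potential is $\Psi=\sum_{s\in\mathcal P\cup\mathcal D}\Psi_s$.

If $\Psi\le n$, then $G_s\le\ln n$ and $Y_s\le\kappa$ for all $s$. In particular $\tilde x,\tilde z\ge0$.

**Lemma 8.** *Suppose that $N\ge n/2$, $\omega\ge2R/N$, $|\mathcal P|\le\nu^{53}$ and $\Psi\le n$. For any round $(H,r^1,\dots,r^k)$ there is a new state as in Lemma 6 such that each $r^l$ lies in $H\mathcal U^++\mathcal V^+$ and*

$$\Psi^+\le\big(1+\tilde O(\nu^{-52})\big)\Psi+O(\nu).$$

**Proof.** Let $\langle\varphi_s\rangle$ be the mean of $\varphi_s$ on $F$. Put $\beta_s=2\omega N\langle\varphi_s\rangle/R$, so that $|\beta_s|\le2\sqrt{G_s}$. Define

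$$f(j)=\sum_{s\in\mathcal P}\big(\beta_s\exp(G_s)-\lambda\exp(\lambda Y_s)\big)\big(\varphi_s(j)-\langle\varphi_s\rangle\big),$$

and define $f'$ by the same sum over $\mathcal D$. Lemma 7 applies with $\sigma=\tilde O(\nu^{-47})\Psi$ and $\delta=\nu^{-5}$. It gives a set $F_0$ of at least $\nu^{80}/40$ indices such that

$$f(j)+f'(j')\le\tilde O(\nu^{-52})\Psi\qquad(j,j'\in F_0).\tag{10}$$

*Choice of $K$ and $W$.* Take $\bar H$ and $\bar r^l$ from Lemma 5, and put $K=\theta\bar H(I+\theta\bar H)^{-1}$. Each $K_{jj}$ increases continuously from $0$ to $1$ as $\theta$ runs over $(0,\infty)$. Take for $\theta$ a median, over $j\in F_0$, of the values at which $K_{jj}=1/2$. Then each of the inequalities $K_{jj}\ge1/2$ and $K_{jj}\le1/2$ holds on at least half of $F_0$.

Choose $W$ with $w_1=\xi/R$ so that its range contains all the vectors $(I-K)\bar r^l$. The equation $\bar H\bar p+\bar q=\bar r^l$ is equivalent to

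$$K(\bar p/\theta)+(I-K)\bar q=(I-K)\bar r^l.$$

So Lemmas 5 and 6(a) will provide the answers to the round.

*Choice of the pivots.* Put $\pi_s(j)=\varphi_s(j)^2+(K\varphi_s)_j^2$, and note that $\sum_j\pi_s(j)\le2\ln n$. Discard an index $j\in F_0$ in each of the following cases.

- $\pi_s(j)>\nu^{-20}$ for some $s$. This discards $\tilde O(\nu^{73})$ indices.
- $\sum_s\Psi_s\pi_s(j)>2\nu^{-79}\Psi\ln n$. This discards at most $\nu^{79}$ indices.
- $\|\Pi e_j\|>\nu^{-39}$. This discards at most $2h\nu^{78}$ indices.

Pick the pivots one at a time from the appropriate halves of $F_0$. After picking $i$, discard the at most $\nu^{78}$ indices $j$ with $|K_{ij}|>\nu^{-39}$. Only $O(\nu^{79})$ indices are discarded in all, so the selection succeeds and (8) holds.

Let $\chi_s^2$ be the sum of $\pi_s(j)$ over the pivots. Then

$$\chi_s=O(\nu^{-9}),\qquad\sum_s\Psi_s\chi_s^2=\tilde O(\nu^{-78})\Psi.\tag{11}$$

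*Change of the old terms.* Fix $s\in\mathcal P$, and write

$$L_s=\sum_{l=0}^h\frac{\gamma_l}R\big(\varphi_s(j_l)-\langle\varphi_s\rangle\big)=\tilde O(\chi_s+n^{-1/2}).$$

Lemma 6(b) gives

$$Y_s^+-Y_s=-\varphi_s^Td/R=-L_s+O(\nu^{-38}\chi_s).\tag{12}$$

Let $\varphi_{s,J}$ be the restriction of $\varphi_s$ to $J$. By Lemma 6(c), $G_s^+\le(R^+/R)^2\|\varphi_s+B\varphi_{s,J}\|^2$. The two factors satisfy

$$(R^+/R)^2\le1-2\omega M/R^2+O(1/n),$$

$$\|\varphi_s+B\varphi_{s,J}\|^2=G_s+\beta_s\sum_l\frac{\gamma_l}R\varphi_s(j_l)+\sum_{l\ge2}X_{sl}+\tilde O(\chi_s^2+\nu^{-76}),$$

where

$$X_{sl}=4(\varphi_s^Tw_l)\sum_{i=1}^hT_{li}\varphi_s(j_i).$$

In the expansion we used $\|S_0^TK\varphi_s\|=O(\chi_s)$.

Now $\sum_{l\ge2}X_{sl}=\tilde O(\chi_s)$ and $\omega M/R^2=O(n^{-1/2})$. Also, $G_s\ge N\langle\varphi_s\rangle^2$ implies $2\omega MG_s/R^2\ge\beta_s\langle\varphi_s\rangle M/R$. Multiplying the two factors, we obtain

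$$G_s^+-G_s\le\beta_sL_s+\sum_{l\ge2}X_{sl}+\tilde O(\chi_s^2+\nu^{-76}).\tag{13}$$

Estimates (12) and (13) also hold for $s\in\mathcal D$, with $J'$ in place of $J$.

*Summation.* By (11), the right side of (13) is $o(1)$, and so is $\lambda$ times the right side of (12). Apply $\exp(u)\le1+u+u^2$ to both. The old terms of $\Psi$ then increase by at most

$$\sum_l\frac{\gamma_l}R\big(f(j_l)+f'(j_l')\big)+\sum_{l\ge2}\sum_s\exp(G_s)X_{sl}+\sum_s\Psi_s\,\tilde O(\nu^6\chi_s^2+\nu^{-76}).$$

The first sum is at most $\tilde O(\nu^{-52})\Psi$, by (10) and because $\gamma\ge0$ and $M\le2R$. The third is $\tilde O(\nu^{-72})\Psi$ by (11).

Replacing $w_l$ by $-w_l$ changes the sign of $X_{sl}$ for every $s$. It leaves the pivots, $T$ and $\gamma$ unchanged. We choose these signs so that the second sum is nonpositive.

Each new index has $G_s^+=O(1)$ and $Y_s^+\le0$ by Lemma 6. Together the new indices add $O(\nu)$. ∎

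**Theorem 9.** *Let $1\le k\le n^{1/100}$, $\ln2\le\ln(1/\varepsilon)\le n^{1/100}$ and $\min(m,n-m)\ge n^{0.53}$. Consider a deterministic black-box method that, for every problem with $c=e$ and $b=Ae$, returns an interval of length at most $\varepsilon n$ containing the optimal value. On some such problem it uses at least*

$$(1-o(1))\sqrt{n/8}\;\ln(1/\varepsilon)$$

*rounds. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$, $m$ and $\varepsilon$.*

**Proof.** *The initial state.* Take $\mathcal P=\{1\}$ and $\mathcal D=\{2\}$. Let $\mathcal U$ and $\mathcal V$ be spanned by $e-x^\circ$ and $e-z^\circ$, and put

$$a_i=e_i-(1-z_i^\circ)e_1,\qquad a_i'=e_i-(1-x_i^\circ)e_2,$$

$$\tilde x_1=\tilde z_2=\kappa n,\qquad N\omega=(n-g)/2-\kappa n.$$

This is a state with $R^2\le n$ and $\Psi=O(1)$.

*How long the adversary lasts.* We answer rounds by Lemma 8. During the first $\nu^{51}$ rounds, induction gives $|\mathcal P|=O(\nu^{52})$, $N=(1-o(1))n$ and $\Psi=O(\nu^{52})\le n$. The claimed bound is smaller than $\nu^{51}$, so only the condition $\omega\ge2R/N$ needs attention.

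Put $\vartheta=\operatorname{arsinh}(\omega\sqrt{N/g})$. Then $\tanh\vartheta=\omega\sqrt N/R$, so the condition holds while $\vartheta\ge3/\sqrt n$. Initially

$$\sinh\vartheta=(1-o(1))\frac{n-g}{2\sqrt{ng}},\qquad\text{so}\qquad\vartheta=\tfrac12\ln(1/\varepsilon)-o(1).$$

In one round $\omega\sqrt N$ decreases by at most

$$M/\sqrt N+O(hR/n)\le(\sqrt2+o(1))R/\sqrt n.$$

The derivative of $\vartheta$ with respect to $\omega\sqrt N$ is $1/R$, and $R^+=(1-o(1))R$. Hence $\vartheta$ decreases by at most $(\sqrt2+o(1))/\sqrt n$ per round. The adversary can therefore answer $(1-o(1))\sqrt{n/8}\ln(1/\varepsilon)$ rounds and still have $\tilde x,\tilde z\ge0$.

*The answers come from a matrix.* Let the first row of $A$ be $(e-z^\circ)^T$. Whenever $\mathcal V$ grows, add rows so that the rows form a basis of $\mathcal V$. By subtracting multiples of the first row, give each new row sum zero. Then $b=((n-g)/2,0,\dots,0)$ can be announced at the start.

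Each answer has $\Delta x\in\mathcal U$ and $\Delta z\in\mathcal V$. The vector $\Delta y$ lists the coefficients of $-\Delta z$ in the rows chosen so far, followed by zeros. These are the unique solutions of (2) for every completion of $A$ to rank $m$ by rows that are orthogonal to $\mathcal U$.

*Two completions.* Suppose that the method stops within the rounds above. Since $\dim\mathcal U=\dim\mathcal V<\min(m,n-m)$, there are two such completions, again with zero row sums after the first row:

- In one, $\tilde x-e$ lies in the kernel of $A$. Then $\tilde x$ is primal feasible, and by (7) the optimal value is at most $(n-g)/2$.
- In the other, $\tilde z-e$ lies in the row space. Then $\tilde z$ is dual feasible, and the optimal value is at least $n-e^T\tilde z=(n+g)/2$.

The method returns the same interval for both problems. Since $g>\varepsilon n$, it is wrong for one of them. ∎

A feasible pair with gap at most $\varepsilon n$ yields such an interval, namely $[n-e^Tz,\ e^Tx]$. Theorems 4 and 9 therefore give (1).

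**Corollary 10.** *Under the hypotheses of Theorem 9, let $k\to\infty$. The least worst-case number of rounds in which a deterministic black-box method can pass from $(e,0,e)$ to a feasible pair with gap at most $\varepsilon n$ is $(1+o(1))\sqrt{n/8}\,\ln(1/\varepsilon)$.*

## 7. Conclusions

Postponing gives a provable gain. With one extra direction for each outlying product, and separate primal and dual step lengths, the constant $5$ of [17] falls to $1/\sqrt8+O(k^{-1/8})$. Each iteration takes one round instead of two. Within the range of Theorem 9, no deterministic black-box method has a leading constant below $1/\sqrt8$, whatever matrices $H$, right-hand sides and subproblems it uses.

These results are asymptotic. The thresholds on $k$ and $n$ in the proofs are large, and we report no computational experiments. The lower bound counts rounds, so it does not limit the number of factorizations when one factorization serves many successive rounds. It does not cover randomized methods or methods that read the entries of $A$. For a fixed small $k$, and in particular for $k=1$, we have not determined the exact constant.
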